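# Limits of the Newton Diagram Method: Stably Degenerate Plane Curves and Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes generalization error of an unidentifiable model can be read from a Newton diagram when the Kullback divergence is non-degenerate. A degenerate divergence can often be repaired by changing coordinates, possibly after adding auxiliary parameters. We study how far such repairs reach. We characterize the divergences for which a change of coordinates suffices, and we describe the faces of the diagram when auxiliary parameters are present. The main theorem states that some plane curve singularities are degenerate in all coordinates, however many parameters are added. Thus Arnold's problem on stable non-degeneracy has a negative answer already in two variables, over both the real and the complex numbers. We prove the same degeneracy for three-layer networks with at least two units in each layer, and for the surface singularities proposed by Stevens.

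**Keywords:** Bayes generalization error, Newton diagram, Stable equivalence, Plane curve singularities

## 1 Introduction

In mixtures and neural networks, the accuracy of Bayes estimation is governed by the singularities of the Kullback divergence (Watanabe, 2001). These can be resolved by blow-ups, as was done for reduced rank regression (Aoyagi & Watanabe, 2005), but the blow-ups must be found anew for each model. If the divergence is non-degenerate, its Newton diagram supplies a resolution at once (Kouchnirenko, 1976; Varchenko, 1976; Lin, 2017).

Non-degeneracy depends on the coordinates. Yamazaki, Aoyagi and Watanabe (2010) gave an algorithm that searches for good coordinates and applied it to binomial mixtures. They observed that it stops at terms such as $(w_1w_2+w_3w_4)^2$, and they asked which models the method can treat.

That term can be repaired by adding a quadratic form in a new parameter and then changing coordinates. Arnold (1983, Problem 3) asked whether every isolated critical point can be made non-degenerate in this way. Stevens (2021) developed the technique, gave evidence that it succeeds for all irreducible plane curves, and conjectured that it fails for certain functions of three variables. McLean and Smith (2026) answered Arnold's question negatively over the complex numbers, so the existence of counterexamples is not claimed here. To our knowledge, it was not known whether counterexamples occur in two variables or among standard learning machines.

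The main theorem gives counterexamples in two variables, the smallest possible number. They are not detected by the resolution graph. Instead, we show that a non-degenerate form would force the curve to extend to a surface in three dimensions, where an arithmetic obstruction appears. We also prove that multilayer networks cannot be repaired, and we confirm Stevens's conjectured examples.

Section 2 recalls the setting and settles the case without auxiliary parameters. Section 3 describes the faces of the diagram in general. Section 4 applies the description to learning machines, and Section 5 discusses the results. The main theorem is proved in Appendix A, and Stevens's conjecture in Appendix B.

## 2 Bayes Estimation and Non-degenerate Coordinates

### 2.1 The Kullback Divergence and Its Diagram

Let $H(w)$ be the Kullback divergence from the true distribution to the model with parameter $w$, and let $\varphi(w)$ be the prior. Under the conditions of Watanabe (2001), the leading term of the generalization error for $n$ samples is $\lambda/n$, where $-\lambda$ is the largest pole of
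$$J(z)=\int H(w)^z\varphi(w)\,dw .$$
We write $H'\asymp H$ if $C_1H\le H'\le C_2H$ near the point under study, with $C_1,C_2>0$. Such a replacement does not change $\lambda$.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The functions $H,F,f$ below are non-zero $\mathbb K$-analytic germs vanishing to order at least two at the origin. A *weight* is a vector $v$ with positive entries. We denote by $v(F)$ the least weight of a monomial of $F$, and by $F_v$ the sum of the terms of that weight. These initial forms are the *face polynomials* of the Newton diagram. The *torus* is the set of $\mathbb K$-points with no zero coordinate.

**Definition 1 (Non-degenerate function)** *$F$ is non-degenerate if no face polynomial has a critical point in the torus.*

If $P=F_v$ and $a$ is a vector with entries of any sign, then $P_a=F_{v+\epsilon a}$ for small $\epsilon>0$. Hence non-degeneracy passes to face polynomials. It also passes to non-zero restrictions to coordinate subspaces.

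### 2.2 Changes of Coordinates

The following criterion adapts the classical fact that torus-invariant ideals are monomial.

**Theorem 1** *A real germ $H\ge0$ is non-degenerate in some analytic coordinates if and only if $|\xi H|\le CH$ for some analytic vector field $\xi$ that vanishes at the origin and whose linear part has positive, rationally independent eigenvalues. Any coordinates in which $\xi$ is linear and diagonal will do.*

**Proof:** Let $I$ be the ideal of germs that are $O(H)$.

Suppose that $H$ is non-degenerate. Its face polynomials are non-negative, so they have no zeros in the torus. Along any analytic arc, the order of $H$ is therefore the least order of its monomials. By the curve selection lemma, these monomials lie in $I$. Hence $\xi H\in I$ for every $\xi=\sum\omega_iw_i\partial_i$.

Conversely, Poincaré's linearization theorem gives coordinates with $\xi=\sum\omega_iw_i\partial_i$, since the eigenvalues are positive and non-resonant. Integrating the inequality shows that $I$ is invariant under the substitution $w_i\mapsto e^{-\omega_i}w_i$. The monomials are eigenvectors of this substitution with distinct eigenvalues. So each monomial of $H$ lies in $I+(w)^k$ for all $k$, and hence in $I$ by Krull's theorem. Passing to initial forms, we get $|M|\le CH_v$ for each monomial $M$ of $H_v$. Thus $H_v>0$ on the torus, and Euler's identity excludes critical points there.
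**(End of Proof)**

### 2.3 Auxiliary Parameters

**Example 1** *Let $g=w_1w_2+w_3w_4$. The function $g^2$ is degenerate. With a new parameter $u$,*
$$g^2-(u-g)^2=2uw_1w_2+2uw_3w_4-u^2 \tag{1}$$
*is non-degenerate. Indeed, each face polynomial other than $-u^2$ has a non-zero monomial as its derivative in $w_1$ or in $w_3$.*

This is an instance of the technique in Stevens (2021). Adding a quadratic form only multiplies the oscillatory integral of $H$ by a Fresnel integral, so the information in $J(z)$ is retained.

**Definition 2 (Stable non-degeneracy)** *$f(w)$ is stably non-degenerate if $f(w)+Q(w')$ is non-degenerate in some analytic coordinates, for some non-singular quadratic form $Q$ in new variables. The number of variables and the signature are arbitrary. Otherwise, $f$ is stably degenerate.*

## 3 Newton Diagram and Elimination of Parameters

In this section, we relate the faces of a non-degenerate function $F(X)$ to the function from which it was obtained.

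### 3.1 Two Consequences of Non-degeneracy

The first lemma is the arc form of a known criterion (Yoshinaga, 1989), and the second is a version of the Cayley trick. The symbol $\operatorname{ord}$ denotes the order in the arc parameter $\tau$.

**Lemma 1** *Let $F$ be non-degenerate and let $p(\tau)$ be an analytic arc with $p(0)=0$. Then*
$$\min\{\operatorname{ord}M(p): M\text{ a monomial of }F\}=\min_j\operatorname{ord}(X_j\partial_jF)(p).$$
*For a face polynomial $P$ of $F$, the same holds for every vector $p$ of Laurent series. In particular, all monomials of $P$ vanish at each critical point of $P$.*

**Proof:** The inequality $\le$ is clear, so assume that the left side $e$ is finite. Give $X_j$ the weight $\operatorname{ord}p_j$, or a very large weight if $p_j=0$. The resulting face polynomial collects the monomials of order $e$. At the leading coefficients of $p$, one of its logarithmic derivatives is non-zero. This value is the coefficient of $\tau^e$ in $(X_j\partial_jF)(p)$.
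**(End of Proof)**

**Lemma 2** *Let $F(\zeta,u)$ be non-degenerate, and put $G_j(\zeta)=\partial_{u_j}F(\zeta,0)$. Let $\omega$ be a weight on $\zeta$ with $\omega(F(\zeta,0))\ge e$. Then the initial forms $g_j=(G_j)_\omega$ with $\omega(G_j)<e/2$ have independent differentials at each of their common zeros in the torus.*

**Proof:** Suppose that a linear dependence has support $T$. Choose $e'<e$ with $\omega(G_j)<e'/2$ for $j\in T$. Give $u_j$ the weight $e'-\omega(G_j)$ for $j\in T$, and the weight $e$ otherwise. The face polynomial is $\sum_{j\in T}u_jg_j$, and the dependence gives it a critical point in the torus.
**(End of Proof)**

### 3.2 Elimination

Suppose that $X=(w,w')$ and that the Hessian of $F$ in $w'$ is invertible at the origin. Let $w'=\eta(w)$ solve $\partial_{w'}F=0$. We call $f(w)=F(w,\eta(w))$ the *reduction* of $F$ to $w$. The chain rule and Taylor's formula give
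$$\nabla f(w)=\partial_wF(w,\eta(w)),\qquad F-f\in(\partial_{w'}F)^2. \tag{2}$$

We will use the following *scaling principle*. Let $\omega$ extend a weight $v$ on $w$, let $\omega(F)\ge d$, and let $P$ be the part of $F$ of weight $d$. If $P$ has a reduction to $w$, then so does $F$. Moreover $v(f)\ge d$, and the part of $f$ of weight $d$ is the reduction of $P$. This follows from the implicit function theorem, because $\epsilon^{-d}F(\epsilon^\omega X)$ tends to $P$ and has the reduction $\epsilon^{-d}f(\epsilon^vw)$.

**Lemma 3** *Let $F\circ\Phi=f_0+Q$, where $\Phi$ is a change of coordinates, $f_0$ has order at least three, and $Q$ is as in Definition 2. Let $\ell_j$ be the linear part of $X_j\circ\Phi(\cdot,0)$. Choose variables $w$ among the $X_j$ whose $\ell_j$ form a basis. Then $F$ has a reduction $f$ to $w$, and $f_0=f\circ\theta$ for a change of coordinates $\theta$ such that $(\theta,\eta\circ\theta)$ has linear part $(\ell_j)_j$.*

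**Proof:** Put $\sigma=\Phi(\cdot,0)$. The kernel of the Hessian of $F$ is the image of $d\sigma(0)$, and $\{w=0\}$ is a complement to it. So the reduction exists, and the kernel is the graph of $d\eta(0)$.

Along $\sigma$, the derivatives of $F$ lie in the ideal $(\nabla f_0)$. By (2), $f\circ\sigma_w-f_0=\nabla f_0^TB\nabla f_0$ for an analytic matrix $B$. Following Tougeron (1968), write
$$f_0(w+U\nabla f_0)=f_0+\nabla f_0^T\,(U+U^TSU)\,\nabla f_0,$$
where $S(w,U)$ is analytic and $S(0,U)=0$. The equation $U+U^TSU=B$ has an analytic solution $U(w)$. Thus $f\circ\sigma_w$ and $f_0$ differ by a change of coordinates tangent to the identity.
**(End of Proof)**

### 3.3 Structure of the Faces

**Theorem 2** *Let $F$ be non-degenerate with reduction $f\ne0$ to $w$. Let $v$ be an integer weight with $d=v(f)>2\max v_i$. Let $t$ be the eliminated variables whose components of $\eta$ have weight less than $d/2$, and let $\hat t(w)$ be the initial forms of these components. Then the other eliminated variables split into groups $s$ and $u$, and $v$ extends to a weight $\omega$ with $\omega(t_i)=v(\hat t_i)$ and $\omega(F)=d$, such that*
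$$P:=F_\omega=A(w,t)+\sum_ju_jg_j(w,t)+\sum_ls_lq_l(w,t)+Q(s) \tag{3}$$
*has the following properties.*

1. *There are as many $u_j$ as $t_i$, and $g=C\cdot(t-\hat t(w))$ for a matrix $C$ of homogeneous polynomials with constant non-zero determinant.*
2. *$Q$ is a non-singular quadratic form.*
3. *The reduction of $P$ to $w$ is $f_v$.*

**Proof:** Apply Lemma 1 to $(w,\eta(w))$ with $w_i=b_i\tau^{v_i}$ and generic $b$. By (2), every monomial of $F$ in $(w,t)$ alone has weight at least $d$.

For each remaining variable $X_j$, let $G_j(w,t)$ be $\partial_jF$ with all remaining variables set to zero, and let $\delta_j=\omega(G_j)$. If $\delta_j<d/2$, call the variable $u_j$, give it the weight $d-\delta_j$, and put $g_j=(G_j)_\omega$. Otherwise, put the variable in $s$ and give it the weight $d/2$. Then $\omega(F)\ge d$, and the part of weight $d$ has the form (3).

The part of weight $\delta_j$ of the identity $\partial_{u_j}F(w,\eta(w))=0$ is $g_j(w,\hat t(w))=0$. Hence $g=C\cdot(t-\hat t)$, with $C_{ji}$ homogeneous of weight $\delta_j-\omega(t_i)$. By Lemma 2, the rows of $C$ are independent at a generic point of the graph $t=\hat t(w)$. So there are at most as many $u_j$ as $t_i$.

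Now consider the invertible Hessian of $F$ in $(t,s,u)$. Since $\omega(F)\ge d$, its $t$-rows are supported in the $u$-columns. The numbers of $u_j$ and $t_i$ are therefore equal, and the $(t,u)$-block is invertible. Expanding the determinant shows that $Q$ is non-singular.

Invertibility of the $(t,u)$-block gives a bijection $\pi$ such that each $t_iu_{\pi(i)}$ occurs in $F$. Thus $\delta_{\pi(i)}\le\omega(t_i)$. The non-zero polynomial $\det C$ has weight $\sum\delta_j-\sum\omega(t_i)\le0$, so it is constant. The Hessian of $P$ in $(t,s,u)$ is now invertible, and the scaling principle proves property 3.
**(End of Proof)**

The system $g=0$ is triangular: the $t_i$ of each weight enter the equations of that weight linearly, with a constant invertible matrix. Solving for $t$, then $s$, then $u$, we see that the elimination in $P$ is polynomial in $w$.

**Corollary 1** *In Theorem 2, let $w^*$ be a critical point of $f_v$ at which no $w_i$ and no $\hat t_i$ vanishes. Then*
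$$f_v=\pm h_1^2\pm\dots\pm h_r^2,$$
*where the $h_i$ are homogeneous polynomials of weight $d/2$ that vanish at $w^*$ with independent differentials. In particular, the Hessian of $f_v$ at $w^*$ has rank $r\ge1$.*

**Proof:** Let $(w^*,t^*,s^*,u^*)$ be the critical point of $P$ over $w^*$. All monomials of $P$ vanish there, so $A=0$ and $u^*=0$. Let $L=\{l:s_l^*\ne0\}$ and $E=\mathbb K^L$. For the same reason, $q_l=0$ for $l\in L$, and $Q|_E=0$.

Write $Q(s)=\langle s,s\rangle$. The eliminated value $s(w)$ satisfies $2\langle s(w),c\rangle=-c\cdot q(w,\hat t(w))$ for all $c$. Hence $s(w)\in E^\perp$, and $f_v=-Q(s(w))$ depends only on the class of $s(w)$ in $E^\perp/E$. So $f_v$ is a quadratic form in the polynomials $h_c=\langle s(w),c\rangle$, $c\in E^\perp$. These vanish at $w^*$.

Suppose that $dh_c(w^*)=0$. Subtracting an element of $E$, we may assume that $c_l=0$ for $l\in L$. Apply Lemma 2 to $P$ with $\zeta=(w,t,s_L)$ and $e$ large. The non-zero polynomials among the $g_j$ and the $G_l=q_l+2\langle e_l,s_L\rangle$, $l\notin L$, have independent differentials at the critical point. But $\sum c_lG_l=c\cdot q$, and its differential there is a combination of the $dg_j$. Thus every $c_lG_l$ is zero, and $h_c=0$.

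A basis of the space $\{h_c\}$ therefore has independent differentials at $w^*$. Diagonalizing the quadratic form completes the proof.
**(End of Proof)**

## 4 Application to Learning Machines

### 4.1 Multilayer Networks

Consider regression with standard Gaussian noise and mean function
$$W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad L\ge2,$$
with $n_0$ inputs, $n_L$ outputs, and hidden layers of width $h$. The activation is analytic, with $\sigma(0)=0$ and $\sigma'(0)\ne0$. The input is bounded and has a non-singular matrix of second moments. The true mean function is zero, and we study $H$ at the origin.

**Theorem 3** *If $n_0,n_L\ge L$ and $h\ge2L-2$, then every analytic $H'\asymp H$ is stably degenerate. For reduced rank regression, where $L=2$ and $\sigma$ is linear, some $H'\asymp H$ is stably non-degenerate if and only if $\min(n_0,h,n_2)=1$.*

**Proof:** The lowest homogeneous part $f$ of $H'$ has degree $2L$ and satisfies $f\asymp\|W_L\cdots W_1\|^2$. Let $Z(a,b)$ be the set of its zeros at which $W_1$ has rank $a$, $W_L$ has rank $b$, and the other matrices are invertible. On $Z(a,b)$, the Hessian of $f$ has the same rank as the differential of the product, namely
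$$r(a,b)=n_0n_L-(n_0-a)(n_L-b).$$

Put $\rho=L-1$ and $Z=Z(\rho,\rho)$. We claim that no non-zero polynomial of degree at most $\rho$ vanishes on $Z$. Since the layers can be rescaled separately, we may assume that the polynomial is homogeneous in each layer. It then omits some layer. As $h\ge2\rho$, any choice of the other layers with the prescribed ranks extends to a point of $Z$. By continuity, the polynomial vanishes at all points with at most $\rho$ non-zero coordinates, so it is zero.

The set $Z$ is an orbit of a product of general linear groups, so its ideal is prime. Hence finitely many non-zero polynomials of degree at most $\rho$ are simultaneously non-zero somewhere on $Z$.

Suppose that $H'$ is stably non-degenerate. Apply Lemma 3 and Corollary 1 with $v=(1,\dots,1)$ at such a point. Since $f\ge0$, it is a sum of $r(\rho,\rho)$ squares. Its Hessian then has rank at most $r(\rho,\rho)$ at every zero. However, if $n_0\le n_L$, then $Z(\rho+1,\rho-1)$ is non-empty and
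$$r(\rho+1,\rho-1)=r(\rho,\rho)+n_L-n_0+1 .$$
This is a contradiction, and the case $n_0\ge n_L$ is symmetric.

For the converse, take $H'=\|W_2W_1\|^2$. If $h=1$, this is a sum of squared monomials. If $n_0=1$ or $n_2=1$, use $2\langle U,W_2W_1\rangle-\|U\|^2$ as in (1). Each cubic monomial contains a variable that occurs in no other monomial, so this function is non-degenerate.
**(End of Proof)**

### 4.2 Models with Two Parameters

We use the irrational configuration of Perles (Grünbaum, 2003, Section 5.5). Let $a=(1+\sqrt5)/2$. Take the five points
$$(0,0),\quad(1,0),\quad(1,1),\quad(0,a),\quad(1-a,1), \tag{4}$$
and the four points at infinity with slopes $0,\infty,1,-a$. Let $(\alpha_i,\beta_i)$, $1\le i\le9$, be a real projective image of these points in the affine plane, with distinct $\alpha_i$ and distinct $\beta_i$. Give $(x,y)$ the weight $(5,7)$, and let
$$\phi_i=y^5-x^7+\alpha_ix^3y^3+\beta_ix^6y+(\text{any terms of weight}\ge38),\qquad k_i=20000+10i. \tag{5}$$
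The exponents are chosen for convenience. We can now state the main theorem.

**Theorem 4** *There is an integer $K$ such that every germ*
$$f=C\prod_{i=1}^9\phi_i^{k_i}+(\text{terms of degree}\ge K),\qquad C\ne0, \tag{6}$$
*is stably degenerate. This holds over $\mathbb R$ and over $\mathbb C$.*

**Proof:** We describe the steps here and carry them out in Appendix A. Suppose that $F$ is a non-degenerate form of $f$. One of its variables $z$ must represent $y^5-x^7$, and another variable $u$ must act as the Lagrange multiplier for this relation. Setting $u=0$ gives a stably non-degenerate function of $(x,y,z)$. The nine curves extend to nine approximate multiple factors $z-\psi_i(x,y)$ of this function.

The monomials $x^3y^3$ and $x^6y$ have different orders along the curves, but they are tied for the weight $(2,3)$. For that weight, the nine factors form the line arrangement dual to the points $(\alpha_i,\beta_i)$. Non-degeneracy makes its incidences persist under small changes of the coefficients of $F$. Choosing rational coefficients, or Gaussian rational ones over $\mathbb C$, gives a realization of (4) without $\sqrt5$, which is impossible.
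**(End of Proof)**

**Corollary 2** *Take the polynomials $\phi_i$ without further terms.*

1. *For all but finitely many $\epsilon$, the polynomial $\prod\phi_i^{k_i}+\epsilon x^K$ has an isolated, stably degenerate critical point at the origin.*
2. *Consider the normal model with variance one and mean $\prod\phi_i^{k_i/2}$, with true mean zero. Every analytic $H'\asymp H$ is stably degenerate at the origin.*

**Proof:** The origin is the only base point of the pencil in 1, so Bertini's theorem applies. In 2, $H=\frac12\prod\phi_i^{k_i}$. Each $\phi_i$ is irreducible and has a real branch, so it divides every germ that vanishes on this branch. Repeated division shows that $H'$ is a unit times $H$. Up to a constant, the unit can be absorbed in $\phi_1$.
**(End of Proof)**

## 5 Discussion and Conclusions

First, every non-zero germ in one variable is non-degenerate. Theorem 4 therefore shows that Arnold's question has a positive answer in dimension one and fails already in dimension two.

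Second, the obstruction is not visible in the resolution graph. For the polynomials $\phi_i$ without further terms, $\prod\phi_i^{k_i}$ is the reduction of
$$\prod_iz_i^{k_i}+u_1(z_1-\phi_1)+\sum_{i\ge2}u_i(z_i-z_1-\phi_i+\phi_1).$$
Up to rescaling, every complex polynomial with these monomials has this form for some $(\alpha_i,\beta_i)$. Non-degeneracy is generic for given monomials (Kouchnirenko, 1976), so the product is stably non-degenerate for generic points $(\alpha_i,\beta_i)$. Yet its resolution graph is the same whenever the $\alpha_i$ are distinct.

Third, no improvement of the search for coordinates can make the method of Yamazaki et al. (2010) apply to the networks in Theorem 3, even with auxiliary parameters. This supports their proposal to combine the diagram with blow-ups. Our theorems concern non-degeneracy at the stated point. They do not exclude that a degenerate diagram gives the correct $\lambda$, as it does for adapted coordinates in two variables (Varchenko, 1976). An analogue of Theorem 1 with auxiliary parameters remains open.

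## A Proof of Theorem 4

### A.1 Releasing One Equation

**Lemma 4** *In Theorem 2, let $w=(x,y)$, let $v=(n,m)$ have coprime entries, and let $f_v$ be a constant times $D^N$, where $D=y^n-x^m$ and $N\ge3$. After rescaling eliminated variables, there are a variable $z$ among the $t_i$ and a variable $u_0$ among the $u_j$ with the following properties.*

1. *$\hat z=D$, and $z-D=\sum B_jg_j$ for polynomials $B_j$ with $B_0=1$.*
2. *$g_0$ contains a monomial $M$ that does not vanish at $(1,1,\hat t(1,1))$.*
3. *$P|_{u_0=0}$ has a reduction to $(x,y,z)$, equal to a non-zero constant times $z^N$.*

**Proof:** The Hessian of $f_v$ vanishes at $(1,1)$. By Corollary 1, some $\hat t_i$ vanishes there. Let $z$ be such a variable of least weight $o$. Call $x$, $y$ and the $t_i$ of weight less than $o$ the *lower* variables. None of them vanishes at $(1,1,\hat t(1,1))$.

Write $z-\hat z=\sum B_jg_j$, using a row of $C^{-1}$. The $B_j$ with $\omega(g_j)=o$ are constants, and the other summands involve only lower variables. Suppose that no $g_j$ of weight $o$ with $B_j\ne0$ contains a monomial in the lower variables. Then the sum of these $B_jg_j$ equals $z$. It vanishes on the graph of $\hat t$, contrary to $\hat z\ne0$. So some such $g_j$ contains a monomial $M$ in the lower variables. Give it the index $0$, and rescale so that $B_0=1$.

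Since $B_0\ne0$, deleting row $0$ and column $z$ from $C(0)$ leaves an invertible matrix. By triangularity, all variables except $x,y,z,u_0$ can be eliminated from $P$ polynomially, and the lower $t_i$ keep the values $\hat t_i$. The result is
$$\Psi=h(x,y,z)+u_0(z-\hat z),\qquad h(x,y,\hat z)=f_v,$$
where $h$ is the reduction of $P|_{u_0=0}$.

Write $h=z^ka(x,y)+O(z^{k+1})$ with $a\ne0$, and suppose that $a(1,1)=0$. For large $l$, take the Laurent arc
$$x=1,\quad y=1+\tau,\quad z=\tau^l,\quad u_0=\partial_yh/\partial_y\hat z .$$
Then $\partial_y\Psi=0$ and $\operatorname{ord}u_0<\operatorname{ord}h\le\operatorname{ord}z\partial_zh$. So $\Psi$, $z\partial_z\Psi$ and $u_0\partial_{u_0}\Psi$ have larger order than $u_0$. By Euler's identity, so does $x\partial_x\Psi$. The derivatives of $P$ in the eliminated variables vanish. But the monomial $u_0M$ has the order of $u_0$, contrary to Lemma 1.

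Thus $a(1,1)\ne0$. If $D^r$ is the exact power of $D$ dividing $\hat z$, comparing orders at $(1,1)$ gives $kr=N$. Since $o\ge r\,v(D)$ and $ko\le d=Nv(D)$, both inequalities are equalities. Hence $\hat z$ is a multiple of $D^r$, and $h$ is a multiple of $z^k$. Also $k>2$, because $o<d/2$. If $r>1$, then $(1,1,0,1)$ is a critical point of $\Psi$ with $u_0M\ne0$, again contrary to Lemma 1. So $r=1$ and $k=N$.
**(End of Proof)**

### A.2 Persistence of Arcs

We use families of arcs $\gamma(\tau,b)$, analytic near a point $(0,b^0)$, with $\gamma(0,b)=0$. The order of a function of $(\tau,b)$ is the exponent of the largest power of $\tau$ dividing it. Suppose that $\gamma$ maps between spaces of equal dimension and that its Jacobian has order at most $J$. The chain rule gives, for every formal power series $h$,
$$\operatorname{ord}(\partial_ih)(\gamma)\ge\operatorname{ord}h(\gamma)-(J+1). \tag{7}$$

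**Lemma 5** *Let $F$ be non-degenerate with reduction $f$, and let $F_c=F+\sum c_kM_k$ for finitely many monomials $M_k$ of $F$. Suppose that $\nabla f(\gamma)$ has order at least $e$, and put $p=(\gamma,\eta(\gamma))$. After moving $b^0$ slightly, there is a family $p_c$, analytic in $(\tau,b,c)$ for small $c$, such that*
$$\operatorname{ord}F_c(p_c)\ge e,\qquad\operatorname{ord}\nabla F_c(p_c)\ge e/2. \tag{8}$$
*It arises from $p$ by multiplying the coordinates of order less than $e/2$ by analytic factors equal to $1$ at $c=0$, and setting the other coordinates to zero.*

**Proof:** By (2) and Lemma 1, $\nabla F$ and all monomials of $F$ have order at least $e$ along $p$. Let $\zeta$ be the coordinates with orders $\omega_i<e/2$. Write $\zeta_i=\tau^{\omega_i}\xi_i(\tau,b)$, and choose $b^0$ so that $\xi(0,b^0)$ lies in the torus. Define $G_j$ as in Lemma 2, and define $G_{j,c}$ likewise from $F_c$. Each $G_j(\zeta)$ has order at least $e/2$.

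For the indices with $\delta_j=\omega(G_j)<e/2$, put
$$\Gamma_j(\tau,\xi,c)=\tau^{-\delta_j}G_{j,c}(\tau^\omega\xi).$$
These functions are analytic, and $\Gamma_j(0,\xi,0)=g_j(\xi)$ vanishes at $\xi(0,b^0)$. By Lemma 2 and the implicit function theorem, the system
$$\Gamma_j(\tau,\xi',c)=\Gamma_j(\tau,\xi(\tau,b),0)$$
has an analytic solution with $\xi'=\xi$ at $c=0$.

Put $p_c=(\tau^\omega\xi',0)$. Along $p_c$, every $G_{j,c}$ has order at least $e/2$. The function $F_c(\zeta,0)$ has weight at least $e$, and its derivatives have weight greater than $e/2$.
**(End of Proof)**

By (2) and (8), every reduction of $F_c$ has order at least $e$ along $p_c$. The same holds for reductions of the restriction of $F_c$ to a coordinate hyperplane that contains $p_c$.

### A.3 Choice of Constants and Coordinates

Let $N=\sum k_i$. Let $\mathbb F=\mathbb Q$ if $\mathbb K=\mathbb R$, and $\mathbb F=\mathbb Q(\sqrt{-1})$ if $\mathbb K=\mathbb C$. Consider the monic polynomials of the form
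$$R(z)\prod_{i=1}^9(z-\psi_i)^{k_i-1},\qquad R\text{ monic of degree }9. \tag{9}$$
They form the image of a finite morphism defined over $\mathbb Q$. Over algebraically closed fields of characteristic zero, they are therefore characterized by a finite system $\mathcal E=0$ of polynomial equations in their coefficients, defined over $\mathbb Q$.

We use the strong approximation theorem (Artin, 1969, Theorem 6.1). For a polynomial system over a field $k$ and an integer $K_1$, there is $K_2\ge K_1$ such that every solution in $k[x,y]$ modulo $(x,y)^{K_2}$ is congruent modulo $(x,y)^{K_1}$ to an exact solution in $k[[x,y]]$. Choose $K_2$ for the system $\mathcal E$, for $K_1=40N$, and for both $k=\mathbb K$ and $k=\mathbb F$. Put
$$\kappa=7K_2+36N^2,\qquad K=N(\kappa+40).$$

Suppose that $F$ is a non-degenerate form of a stabilization of (6). The lowest homogeneous part of (6) is $Cy^{5N}$. We claim that one of the forms $\ell_j$ in Lemma 3 is a non-zero multiple of $y$. Take any reduction to two variables. If neither variable has this property, rescale them and apply Lemma 4 with $v=(1,1)$ and exponent $5N$. It provides a variable that does.

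Now reduce $F$ to two variables, the second of which has this property. After rescaling, $\theta$ has linear part $(x+\mu y,y)$. Such a change preserves the forms (5) and (6), and only translates all $\beta_i$ by the same amount. We may therefore assume that $f$ itself is the reduction of $F$ to $(x,y)$.

Apply Theorem 2 and Lemma 4 with $v=(5,7)$ and $d=35N$. The only monomials of weights $36$ and $37$ are $x^3y^3$ and $x^6y$, so
$$\eta_z=y^5-x^7+\alpha_0x^3y^3+\beta_0x^6y+(\text{weight}\ge38).$$
Put $F'=F|_{u_0=0}$ and $F'_c=F'+\sum_{k\ge1}c_kM_k$, where the $M_k$ are the monomials of $F'$ up to a large degree $K_3$.

By Lemma 4 and the scaling principle, $F'_c$ has a reduction $f'_c(x,y,z)$ for small $c$, and $f'_c(0,0,z)$ has order exactly $N$. Let $W_c$ be its Weierstrass polynomial in $z$. For large $K_3$, the coefficients of $W_c$ modulo $(x,y)^{K_2}$ are rational functions over $\mathbb Q$ of the coefficients of $F'_c$ up to degree $K_3$. Call $c$ *rational* if the latter lie in $\mathbb F$. There are rational $c$ arbitrarily near $0$.

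### A.4 Extending the Nine Curves

Parametrize $\phi_i=0$ by $(\tau^5,y_i(\tau))$, where $y_i=\tau^7+\cdots$, and put
$$\gamma(\tau,b)=(\tau^5,\;y_i(\tau)+b\tau^\kappa).$$
Along $\gamma$, $\phi_i$ has order $\kappa+28$, and the other $\phi_j$ have order $36$. Hence $\nabla f(\gamma)$ has order at least $e=(k_i-1)(\kappa+40)$.

Apply Lemma 5 to $F+c_0u_0M+\sum_{k\ge1}c_kM_k$. Along $p$, the monomial $M$ has order $35$, so $u_0$ has order at least $e-35$. Thus $u_0=0$ on the deformed family, and $W_c$ has order at least $e$ along it. The order of $z$ along $p$ lies between $36$ and $\kappa+28$, so $x,y,z$ are only multiplied by analytic factors.

Take $c=0$ and let $c_0$ vary. For each variable among $(x,y,t)$, let a bar denote the coefficient of $\tau$ raised to its weight in Theorem 2. Then $\bar z=0$. By (8), the barred values satisfy $g_j=0$ for $j\ne0$, and $g_0=-c_0M$. Property 1 of Lemma 4 gives
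$$\bar y^5-\bar x^7=c_0\bar M,\qquad\bar M\ne0. \tag{10}$$

At $c_0=0$, the function $z-\eta_z(x,y)$ vanishes on the family. By (10), its derivative in $c_0$ has order $35$. So the Jacobian of $(\tau,b,c_0)\mapsto(x,y,z)$ has order $4+\kappa+35$ there. It has at most this order for all small $c$. By (7), $\partial_z^jW_c$ has order at least $\kappa$ along the family for $j\le k_i-2$.

Fix $b$, and write $x=T^5$, $y=ST^7$. By (10), we can replace $(\tau,c_0)$ by the coordinates $(T,S)$ near $(0,1)$. Then $z=Z_i(T,S,c)$ is analytic and divisible by $T^{36}$, and
$$\partial_z^jW_c(T^5,ST^7,Z_i)\equiv0\pmod{T^\kappa},\qquad j\le k_i-2. \tag{11}$$
On the original arc, where $c=0$ and $c_0=0$, comparing $\eta_z$ with $\phi_i$ gives
$$Z_i\equiv(\alpha_0-\alpha_i)x^3y^3+(\beta_0-\beta_i)x^6y\pmod{T^{38}}. \tag{12}$$
In particular, $Z_i-Z_j$ is $T^{36}$ times a unit for $i\ne j$.

Divide $W_c(T^5,ST^7,z)$ by $\prod(z-Z_i)^{k_i-1}$. The remainder is determined from the values in (11) by Hermite interpolation. The determinant of this interpolation is a constant times $\prod_{i<j}(Z_i-Z_j)^{(k_i-1)(k_j-1)}$, whose order is at most $36N^2$. So the remainder is divisible by $T^{7K_2}$. Since $S$ is a free variable, $W_c$ satisfies $\mathcal E=0$ modulo $(x,y)^{K_2}$.

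Let $c=0$ and $k=\mathbb K$, or let $c$ be small and rational and $k=\mathbb F$. Strong approximation gives a monic polynomial
$$\widetilde W_c\in k[[x,y]][z],\qquad \widetilde W_c\equiv W_c\pmod{(x,y)^{40N}}, \tag{13}$$
which has the form (9) over an algebraic closure.

Regard its roots as Puiseux series in $T$. By (11) and (13), the first $k_i-1$ Taylor coefficients of $\widetilde W_c$ at $Z_i$ have order at least $40N$. Hence at least $k_i-1$ roots agree with $Z_i$ to order $40$. Indeed, if exactly $j$ roots did, the Taylor coefficient of index $j$ would have order less than $40N$.

These nine clusters of roots are disjoint. Each has more than nine roots, so each contains one of the $\psi_j$, and hence exactly one. Cluster $i$ has between $k_i-1$ and $k_i+8$ roots. The cluster containing $\psi_j$ has between $k_j-1$ and $k_j+8$ roots. These intervals are disjoint for $i\ne j$, so $\psi_i$ lies in cluster $i$.

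No other root has the same multiplicity as $\psi_i$. Therefore $\psi_i$ lies in the fraction field of $k[[x,y]]$. It is integral, so $\psi_i\in k[[x,y]]$, and $R$ also has coefficients in this ring. From $\psi_i(T^5,ST^7)\equiv Z_i \pmod{T^{40}}$ we obtain
$$\psi_i=\alpha_i(c)x^3y^3+\beta_i(c)x^6y+(\text{weight}\ge38),\qquad \alpha_i(c),\beta_i(c)\in k. \tag{14}$$
Here $\alpha_i(c)$ and $\beta_i(c)$ are the coefficients of $T^{36}$ and $T^{37}$ in $Z_i(T,1,c)$, so they are continuous in $c$. By (12),
$$(\alpha_i(0),\beta_i(0))=(\alpha_0-\alpha_i,\;\beta_0-\beta_i).$$

### A.5 Persistence of Collinearity

Let $\Lambda$ index all the points $(\alpha_i(0),\beta_i(0))$ on a line, with $r=|\Lambda|\ge3$. The line has an equation $a\alpha+\beta=a_1$ with $a\ne0$. Consider the family
$$x=a\tau^2+b_1\tau^3,\qquad y=a^2\tau^3,\qquad z=a^8a_1\tau^{15}+b_2\tau^{16},$$
whose Jacobian has order $21$.

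If $5i+7j\ge38$, then $2i+3j\ge16$. So by (14), at $c=0$ the function $z-\psi_i$ has order $15$ for $i\notin\Lambda$, and order at least $16$ for $i\in\Lambda$. Put $m=20000$, so that $m\le k_i-1\le m+89$. The error in (13) has order at least $80N$, which exceeds all the bounds used below. Thus $f'_0$ has order at least $m(135+r)$. By (7), its gradient has order at least
$$e=m(135+r)-22.$$

Apply Lemma 5 to the non-degenerate function $F'$ and its deformation $F'_c$. For small rational $c$, we get a family along which $\widetilde W_c$ has order at least $e$. Its Jacobian has order at most $21$. The orders of $x$ and $y$ are still $2$ and $3$, and the order of $z$ is at least $15$.

Let $\nu_i$ be the order of $z-\psi_i$ along this family. Then $\nu_i\ge15$, and continuity gives $\nu_i=15$ for $i\notin\Lambda$. By (7), $\nu_i\le22$ and $\operatorname{ord}R\le9\cdot22$. Therefore
$$m\sum_i\nu_i\ge e-9\cdot22-9\cdot89\cdot22=m(135+r)-17842 .$$
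Since the orders are integers,
$$\sum_{i\in\Lambda}(\nu_i-15)\ge r. \tag{15}$$

The Jacobian of three functions of orders $n_1,n_2,n_3$ has order at least $n_1+n_2+n_3-1$. Applied to $(x,y,z-\psi_i)$, this gives $\nu_i\le17$. By (15), at least two indices $i,j$ have $\nu_i,\nu_j>15$. For the leading coefficients $\bar x,\bar y$ of $x,y$, it follows that
$$(\alpha_i(c)-\alpha_j(c))\,\bar y^2+(\beta_i(c)-\beta_j(c))\,\bar x^3=0 .$$
Hence $a'=\bar y^2/\bar x^3$ does not depend on $b$, and $y^2-a'x^3$ has order at least $7$.

For every $i$, the Jacobian of $(x,\;y^2-a'x^3,\;z-\psi_i)$ is $2y$ times that of $(x,y,z)$. So $2+7+\nu_i-1\le3+21$, that is, $\nu_i\le16$. Now (15) forces $\nu_i=16$ for all $i\in\Lambda$. Thus $a'\alpha_i(c)+\beta_i(c)$ is constant on $\Lambda$, and these points remain collinear.

We have obtained configurations over $\mathbb F$ that are arbitrarily close to a projective image of (4) and keep all its collinearities. Normalize one by a projective transformation over $\mathbb F$, so that the points corresponding to $(0,0)$, $(1,1)$ and the slopes $0,\infty$ are in those positions. The collinearities then give the point $(1,0)$, the slope $1$, and two points $(0,q)$ and $(1-q,1)$ with $q\in\mathbb F$.

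The ninth point makes the line through $(1,0)$ and $(0,q)$ parallel to the line through $(0,0)$ and $(1-q,1)$. Hence $q^2=q+1$. This is impossible, since $\sqrt5\notin\mathbb F$.
**(End of Proof)**

## B The Examples of Stevens

Stevens (2021) conjectured that the isolated singularities obtained by adding a suitable monomial of higher weight to
$$f_*=x^5+xy^3+z^3-3x^2yz$$
are stably degenerate. An example is $f_*+x^6$.

**Theorem 5** *Every germ $f$ with initial form $f_*$ for the weight $(3,4,5)$ is stably degenerate over $\mathbb R$ and over $\mathbb C$.*

**Proof:** Suppose not, and take the forms $\ell_j$ of Lemma 3. We use three weights, each with $\max v_i<2\min v_i$. For such a weight, non-linear terms do not affect the initial forms of the components of $\theta$. So, if the three chosen $\ell_j$ have independent initial forms, the reduction has initial form $f_v$ in these linear coordinates.

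For $v=(1,1,1)$, we have $f_v=z^3$, and all $\hat t_i$ are linear. The Hessian vanishes on the critical plane $z=0$. By Corollary 1, some $\ell_j$ is a non-zero multiple of $z$.

Include this variable in the reduction, and take $v=(2,2,3)$. Then $d=8$ and $f_v=y^3(x+\mu y)$ for a constant $\mu$. The $\hat t_i$ have weight less than $4$, so they are initial forms of the $\ell_j$. The Hessian vanishes on the critical plane $y=0$. Hence the initial form of some $\ell_j$ is a non-zero multiple of $y$.

Include both variables, and take $v=(3,4,5)$. After rescaling, the reduction has initial form $f_*$, and $d=15$. Each $\hat t_i$ has weight at most $7$, so it is a monomial. Corollary 1 therefore applies at the critical point $(1,1,1)$. It requires non-zero polynomials of weight $15/2$, which do not exist.
**(End of Proof)**
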